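\documentclass[10pt]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\AP}{\mathit{AP}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\go}[1]{\langle #1\rangle}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\itm}{\mathit{item}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\mk}{\mathit{mark}}
\newcommand{\true}{\mathit{true}}
\newcommand{\First}{\mathsf{First}\,}
\newcommand{\Second}{\mathsf{Second}\,}
\newcommand{\Succ}{\mathsf{Succ}\,}
\newcommand{\Pick}{\mathsf{Pick}\,}
\newcommand{\Has}{\mathit{Has}}
\newcommand{\Match}{\mathit{Match}}
\newcommand{\blank}{{\sqcup}}
\newcommand{\expspace}{\textsc{Expspace}}
\newcommand{\twoexpspace}{\textsc{2Expspace}}
\newcommand{\twoexptime}{\textsc{2Exptime}}

\begin{document}

\title{A Triply Exponential Lower Bound for\\ Exact Skeletons of Reactive Systems}
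\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The skeletons of Finkbeiner and Torfah report which outputs an LTL specification determines and which it leaves open. An output counts as open if both values occur on satisfying traces, even when one of them occurs in no implementation. We determine the cost of removing this imprecision. Call a skeleton \emph{exact} if it marks an output as open precisely when two implementations disagree on it. Every realizable formula has an exact skeleton, but for formulas of length $n$ the worst-case number of states is $2^{2^{2^{\Theta(n)}}}$, and checking exactness is \twoexpspace-complete. The lower bounds hold for safety formulas with one output that have a one-state implementation and whose skeleton in the original sense is a single open state. Hardness needs only one input. The lower bound on size uses $O(n)$ inputs, and holds for one input with $\sqrt n$ in place of $n$. Even a skeleton that only has to report some determined output, without making a false claim, can need triply exponentially many states. Finally, deterministic automata for the original semantics can also require triply exponential size, on formulas that have no skeleton in the original sense.
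\end{abstract}

\section{Introduction}

A synthesized implementation mixes decisions made by the specification with decisions made by the synthesis tool. To separate the two, Finkbeiner and Torfah~\cite{FT16} proposed that the tool should also return a \emph{skeleton}: a transition system that reads the inputs and labels each output as true, false, or open. A designer who finds an open output in a critical situation can then strengthen the specification and fix the desired value.

This use of a skeleton presupposes that both values of an open output are available. The definition in~\cite{FT16} guarantees less. It asks that both values occur on \emph{traces} that satisfy the specification. The outputs on a trace may anticipate future inputs, which an implementation cannot do. Fixing an open output can therefore make a realizable specification unrealizable.

In this paper, we ask what it costs to make the open entries reliable. We refer to the skeletons of~\cite{FT16} as \emph{trace skeletons}. We call a skeleton \emph{exact} if it marks an output as open after an input history precisely when two implementations disagree on that output after that history.

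As an example, take an arbiter with grants $g_1$ and $g_2$. The first client has priority and sends requests $r$. The second client, once it has the resource, keeps it until it is preempted, and is warned by an output $\ell$ during its last step:
\[
\Box\neg(g_1\wedge g_2)\ \wedge\ \Box(r\rightarrow\X g_1)\ \wedge\
\Box(g_2\wedge\neg r\rightarrow\X g_2)\ \wedge\
\Box\big(g_2\rightarrow(\ell\leftrightarrow\X\neg g_2)\big).
\]
According to the trace skeleton in Figure~\ref{fig:arbiter}(a), the second client may be served whenever the first has not just sent a request. In fact, no implementation ever serves the second client. Whenever $g_2$ holds, $\ell$ has to equal $r$, and the arbiter must choose $\ell$ before it sees $r$. The exact skeleton in Figure~\ref{fig:arbiter}(b) exposes this flaw.

\begin{figure}[t]
\centering
\begin{tikzpicture}[semithick,st/.style={draw,circle,inner sep=1pt,minimum size=1.3cm}]
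\node[st](a0) at (0,0){$g_1^?g_2^?\ell^?$};
\node[st](a1) at (2.6,0){$g_1\bar g_2\ell^?$};
\draw[->](-1.1,0)--(a0);
\path[->](a0) edge[bend left=20] node[above]{$r$}(a1)
 (a1) edge[bend left=20] node[below]{$\bar r$}(a0)
 (a0) edge[loop above] node{$\bar r$}(a0)
 (a1) edge[loop above] node{$r$}(a1);
\node at (1.3,-1.2){(a)};
\node[st](b0) at (6,0){$g_1^?\bar g_2\ell^?$};
\node[st](b1) at (8.6,0){$g_1\bar g_2\ell^?$};
\draw[->](4.9,0)--(b0);
\path[->](b0) edge[bend left=20] node[above]{$r$}(b1)
 (b1) edge[bend left=20] node[below]{$\bar r$}(b0)
 (b0) edge[loop above] node{$\bar r$}(b0)
 (b1) edge[loop above] node{$r$}(b1);
\node at (7.3,-1.2){(b)};
\end{tikzpicture}
\caption{The trace skeleton (a) and the exact skeleton (b) of the preemptive arbiter.}
\label{fig:arbiter}
\end{figure}

For trace skeletons, model checking is in \expspace, and a minimal skeleton, if there is one, can be learned in time polynomial in its size from a teacher that runs in \expspace~\cite{FT16}. That size is at most doubly exponential in the formula. We show that none of these three bounds extends to exact skeletons.

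\emph{Model checking} exact skeletons is \twoexpspace-complete (Theorem~\ref{thm:mc}). It is thus strictly harder than model checking trace skeletons, and harder than LTL synthesis unless $\twoexptime=\twoexpspace$. The hard instances look trivial. They are safety formulas with one input and one output, the system that never sets the output implements them, and their trace skeleton says that the output is always open. The hard question is whether they determine anything at all.

For \emph{synthesis}, we show that every realizable formula has an exact skeleton, and that for formulas of length $n$ the worst-case size is $2^{2^{2^{\Theta(n)}}}$ (Theorem~\ref{thm:size}). This is one exponential above the worst-case size of implementations. Giving up completeness does not help, because the first determined output may occur only after triply exponentially many steps (Theorem~\ref{thm:late}). In their tight form, both lower bounds use $O(n)$ inputs. We deduce that rewriting a formula so that its trace skeleton becomes exact can require exponential growth, and that minimal exact skeletons cannot be learned in polynomial time from any \expspace\ teacher.

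Our last result concerns the original semantics. Finkbeiner and Torfah turn to learning in order to avoid a deterministic automaton of triply exponential size. We show that this size is necessary in general, both for that automaton and for the bad-prefix automaton that is the target of their learner (Theorem~\ref{thm:min}). The witnesses are realizable formulas without a trace skeleton.

\paragraph{Related Work.}
The difference between what the traces of a specification allow and what its implementations allow underlies open implication~\cite{GBJV08}, reactive safety~\cite{EF11a}, and the realizability monitors of Ehlers and Finkbeiner~\cite{EF11b}. These monitors have doubly exponential size. Like permissive strategies~\cite{BJW02,ANS23}, they follow a play including its outputs, whereas a skeleton reads only the inputs. Our upper bounds combine the idea of~\cite{EF11b} with a subset construction. The main contribution is that this extra exponential is necessary. This contrasts with synthesis under partial observation, where a similar triply exponential construction can be avoided~\cite{DV16}. For the question of which outputs all implementations agree on, we know of no earlier lower bound beyond the \twoexptime-hardness inherited from realizability~\cite{PR89,Ros92}.

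Several ideas in our proofs have earlier sources. Languages in which a list is followed by a query give the doubly exponential lower bounds for deterministic automata for LTL~\cite{KV01,KR10}. Comparing exponentially long strings by letting an opponent choose a position is standard since~\cite{VS85}. The closest use of this idea is by Klein and Zimmermann~\cite{KZ16}, who show that LTL delay games are \textsc{3Exptime}-complete and can require triply exponential lookahead. Their bounds concern winning a game with a changed order of moves. Our games are ordinary ones and are won by a constant strategy. Finally, addressing positions by identifiers that are compared only for equality is familiar from undecidability proofs for register automata~\cite{NSV04}.

\section{Preliminaries}

We write $\exp_1(n)=2^n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class \twoexpspace\ consists of the problems decidable in space $\exp_2(n^{O(1)})$. Hardness refers to polynomial-time reductions.

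\paragraph{Linear-time Temporal Logic.}
Formulas are built from propositions in $\AP=I\cup O$, divided into inputs and outputs, with Boolean connectives and the operators $\X$, $\U$, $\Diamond$ and $\Box$. The set of sequences in $(2^{\AP})^\omega$ that satisfy $\varphi$ is $L(\varphi)$. Positions are counted from $0$. The length $|\varphi|$ is the number of nodes in the syntax tree, and we assume $|\AP|\le|\varphi|$. A finite word is a \emph{bad prefix} for a language of infinite words if none of its extensions belongs to the language. In a \emph{safety language}, every non-member has a bad prefix. We call $\varphi$ a safety formula if $L(\varphi)$ is a safety language.

\paragraph{Implementations.}
A \emph{history} is a word $w\in(2^I)^*$. A \emph{transition system} $\mathcal T$ has finitely many labeled states, an initial state, and one successor for every state and every letter of $2^I$. We write $\mathcal T(w)$ for the label of the state reached on $w$. The \emph{trace} of $\mathcal T$ on the input sequence $\iota_0\iota_1\dots$ carries the input $\iota_r$ and the output $\mathcal T(\iota_0\dots\iota_{r-1})$ at position $r$. An \emph{implementation} of $\varphi$ is a $2^O$-labeled transition system all of whose traces satisfy $\varphi$. If there is one, $\varphi$ is \emph{realizable}.

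\paragraph{Automata and Games.}
Every formula $\varphi$ has an equivalent nondeterministic B\"uchi automaton with $2^{O(|\varphi|)}$ states~\cite{VW94}. It therefore has an equivalent deterministic parity automaton $\mathcal D_\varphi$ with $\exp_2(O(|\varphi|))$ states and $2^{O(|\varphi|)}$ priorities~\cite{Pit07}. Call a state $q$ of $\mathcal D_\varphi$ \emph{winning} if there is a $2^O$-labeled transition system $\mathcal T_q$ all of whose traces are accepted from $q$. Parity games with $N$ vertices and $d$ priorities are positionally determined and can be solved in time $N^{O(d)}$~\cite{Zie98}. Hence $\mathcal D_\varphi$ and its winning states can be computed in time $\exp_2(O(|\varphi|))$.

\paragraph{Trace Skeletons.}
A \emph{skeleton} is a transition system labeled with maps $O\rightarrow\{\top,\bot,?\}$. Let $\varphi$ be realizable. Annotate an input sequence as follows: the output $p$ has the value $\top$ at position $r$ if it is true there in all members of $L(\varphi)$ with this input sequence, $\bot$ if it is false there in all of them, and $?$ otherwise. The set of all input sequences annotated in this way is $\min(\varphi)$. A skeleton is a \emph{trace skeleton} of $\varphi$ if its set of traces is $\min(\varphi)$. This is the relation $\mathcal S\models\varphi$ of~\cite{FT16}.

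\section{Exact Skeletons}

We now replace the quantification over traces by a quantification over implementations.

\begin{definition}[Exact Skeleton]
For a realizable formula $\varphi$, a history $w$ and an output $p$, let
\[
\ex_\varphi(w)(p)=
\begin{cases}
\top&\text{if $p\in\mathcal T(w)$ for all implementations $\mathcal T$ of $\varphi$,}\\
\bot&\text{if $p\notin\mathcal T(w)$ for all implementations $\mathcal T$ of $\varphi$,}\\
?&\text{otherwise.}
\end{cases}
\]
A skeleton $\mathcal S$ is \emph{exact} for $\varphi$ if $\mathcal S(w)(p)=\ex_\varphi(w)(p)$ for all $w$ and $p$. It is \emph{sound} if this equation holds whenever $\mathcal S(w)(p)\neq{?}$.
\end{definition}

We say that $p$ is \emph{determined} after $w$ if $\ex_\varphi(w)(p)\ne{?}$. An entry of an exact skeleton is open if and only if either value can be prescribed for it without losing realizability.

Trace skeletons are sound, since the traces of an implementation satisfy the formula. They need not be exact, as Figure~\ref{fig:arbiter} shows, and they need not exist. For $p\rightarrow\Diamond a$ with input $a$, the annotation at position $0$ is $?$ if $a$ ever occurs and $\bot$ otherwise, so no initial label fits.\footnote{For this formula, $\min(\varphi)$ is not a safety language either. Lemmas 2 and 3 of~\cite{FT16} should be read under the assumption that a trace skeleton exists. We do not use them.} When they exist, doubly exponential size suffices.

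\begin{lemma}\label{lem:trace}
If a realizable formula $\varphi$ has a trace skeleton, then it has one with $\exp_2(O(|\varphi|))$ states.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be a trace skeleton. In a B\"uchi automaton for $\varphi$ with $2^{O(|\varphi|)}$ states, let $P(w)$ be the set of states reachable on words whose input part is $w$. The label $\mathcal S(w)$ is the annotation of $w\,\emptyset^\omega$ at position $|w|$, and this annotation depends only on $P(w)$. Moreover, $P(w\iota)$ depends only on $P(w)$ and $\iota$. So the sets $P(w)$ form the states of a skeleton with the same traces as $\mathcal S$. \qed
\end{proof}

For exact skeletons, we apply the subset construction to the winning states of the deterministic automaton.

\begin{lemma}\label{lem:upper}
Every realizable formula $\varphi$ has an exact skeleton with $\exp_3(O(|\varphi|))$ states. Its states can be stored, and their labels and successors computed, in space $\exp_2(O(|\varphi|))$.
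\end{lemma}

\paragraph{Construction.}
Let $q_0$ and $\delta$ be the initial state and the transition function of $\mathcal D_\varphi$. Call $o\subseteq O$ \emph{safe at} $q$ if $\delta(q,o\cup\iota)$ is winning for every $\iota\subseteq I$. Define
\[
R(\varepsilon)=\{q_0\},\qquad
R(w\iota)=\{\delta(q,o\cup\iota)\mid q\in R(w),\ o\text{ safe at }q\}.
\]
The states of the skeleton are the sets $R(w)$, with the transitions given by this recursion. The label of $R$ maps $p$ to $\top$ if all outputs that are safe at some $q\in R$ contain $p$, to $\bot$ if none does, and to $?$ otherwise.

\begin{proof}
The size and space bounds are immediate. For exactness, we show that $\mathcal T(w)=o$ holds for some implementation $\mathcal T$ if and only if $o$ is safe at some state in $R(w)$.

Let $\mathcal T$ be an implementation. For a history $u$, let $q(u)$ be the state that $\mathcal D_\varphi$ reaches on the finite trace of $\mathcal T$ along $u$. This state is winning, as witnessed by $\mathcal T$ restarted in the state it reaches on $u$. Since $\delta(q(u),\mathcal T(u)\cup\iota)=q(u\iota)$, the output $\mathcal T(u)$ is safe at $q(u)$. By induction, $q(u)\in R(u)$ for all $u$.

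Conversely, let $w=\iota_0\dots\iota_{k-1}$, and let $o$ be safe at a state in $R(w)$. Then there are states $q_0,\dots,q_k$ and outputs $o_0,\dots,o_k=o$ such that each $o_r$ is safe at $q_r$, and $q_{r+1}=\delta(q_r,o_r\cup\iota_r)$ for $r<k$. Build a transition system from a chain of states $0,\dots,k$, labeled $o_0,\dots,o_k$, and copies of the systems $\mathcal T_q$. On input $\iota$, state $r$ moves to $r+1$ if $r<k$ and $\iota=\iota_r$. Otherwise it moves to the initial state of $\mathcal T_q$ for the winning state $q=\delta(q_r,o_r\cup\iota)$. Every trace eventually enters some $\mathcal T_q$ while $\mathcal D_\varphi$ is in state $q$, and is therefore accepted. This implementation outputs $o$ after $w$. \qed
\end{proof}

We will show that this construction is optimal even on the following class of formulas. Let $\mathcal S_?$ be the one-state skeleton in which all outputs are open.

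\begin{definition}[Tame Formula]
A formula with the single output $p$ is \emph{tame} if it is a safety formula, it is implemented by the one-state system that never sets $p$, and it has $\mathcal S_?$ as a trace skeleton.
\end{definition}

\section{Model Checking Exact Skeletons}

The lower bounds rest on the following interaction. The environment lists \emph{cells}, each of which is named by a set of $n$-bit values. There are $\exp_2(n)$ possible names. Meanwhile, the system may mark cells. When the list ends, the system may \emph{commit} to the claim that two marked cells have the same name. The environment then presents one value as a \emph{challenge}, and the formula checks that the two names agree on this value.

The system never has to commit, so the formula is easy to implement. But an implementation that does commit must survive every challenge. The exact skeleton therefore has to know whether a name has been repeated.

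\subsection{Encoding Cells}

Fix a finite nonempty set $\Delta$ of \emph{cell tags}, and two further tags $\bullet$ and $\$$. Constants hidden in $O(\cdot)$ may depend on $\Delta$. Let $n\ge1$, and let $V=\{0,1\}^n$ be the set of \emph{values}. We use two encodings. The \emph{parallel} one gives short formulas, and the \emph{serial} one uses a single input.

\begin{lemma}\label{lem:enc}
There are a set $I$ of inputs, a number $D\ge1$, words $\enc(t,v)\in(2^I)^D$ for all tags $t$ and values $v$, and formulas $[t]$ and $b_1,\dots,b_n$ over $I$, such that on every input sequence:
\begin{enumerate}
\item The truth of $[t]$ and $b_k$ at position $r$ depends only on the inputs at $r,\dots,r+D-1$. At most one of the formulas $[t]$ holds at $r$.
\item If $\enc(t,v)$ starts at position $r$, then $[t]$ holds at $r$ and $(b_1,\dots,b_n)$ evaluates to $v$ there.
\item If the sequence begins with $k+1$ words of the form $\enc(t,v)$, then no formula $[t]$ holds at a position $r\le kD$ that is not a multiple of $D$.
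\end{enumerate}
In the parallel encoding, $|I|=n+O(1)$, $D=1$, and all these formulas have constant length. In the serial encoding, $|I|=1$, $D=O(n)$, the $[t]$ have constant length, and the $b_k$ have length $O(n)$.
\end{lemma}
\begin{proof}
In the parallel encoding, $b_1,\dots,b_n$ are input propositions, and a constant number of further inputs hold the tag in binary.

For the serial encoding, let $I=\{a\}$ and write letters as bits. Let there be $h$ tags, and assign distinct vectors $d\in\{0,1\}^h$ to them. For the tag $t$ with vector $d$, put
\[
\enc(t,v)=110\;d_10\cdots d_h0\;v_10\cdots v_n0 .
\]
The formula $[t]$ says that $110\,d_10\cdots d_h0$ starts at the current position, and $b_k=\X^{2h+2k+1}a$. The first two properties are clear. The third holds because, in a concatenation of encodings, the factor $11$ occurs only at the start of an encoding. \qed
\end{proof}

What follows applies to both encodings. We fix one input and call it $a$. A position \emph{has tag} $t$ if $[t]$ holds there, and its \emph{value} is given by $b_1,\dots,b_n$. These notions make sense on every input sequence, so we never have to check that the input is well formed.

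Suppose that the tag $\$$ occurs in an input sequence, first at position $e$. The prefix $w$ of length $e+D$ is called \emph{critical}. It determines the tags and values of the positions $0,\dots,e$. Hence $w$ is the unique critical prefix of every sequence that extends it.

The \emph{items} of $w$ are the positions before $e$ with tag $\bullet$. The \emph{cells} of $w$ are the positions before $e$ with a tag in $\Delta$. We number the cells $0,\dots,m$ from left to right and write $t_i$ for the tag of cell $i$. The \emph{name} $N_i\subseteq V$ of cell $i$ is the set of values of the items between cell $i$ and cell $i+1$, or between cell $m$ and $e$ if $i=m$. A cell with tag $t$ and name $B$ can be written as
\[
\blk(t,B)=\enc(t,0^n)\prod_{v\in B}\enc(\bullet,v),
\]
where a product denotes concatenation, in an arbitrary order if it ranges over a set.

Now consider a trace with critical prefix $w$ and the single output $p$. A cell or item is \emph{marked} if $p$ holds at its position. The \emph{challenge} $c\in V$ is the value of position $|w|+2$. We abbreviate
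\begin{gather*}
\cell=\bigvee_{t\in\Delta}[t],\qquad \itm=[\bullet],\qquad \fin=[\$],\qquad \mk=\cell\wedge p,\\
\go\alpha\theta=(\neg\alpha\wedge\neg\fin)\U(\alpha\wedge\theta).
\end{gather*}
At a position $r\le e$, the formula $\go\alpha\theta$ says that some position in $[r,e]$ satisfies $\alpha$, and that $\theta$ holds at the first such position. Prefix operators bind more tightly than binary ones. Define
\begin{align*}
\First\theta&=\go{\mk}\theta, &
\Match&=\textstyle\bigwedge_{k=1}^n\big(b_k\leftrightarrow\go\fin\X^{D+2}b_k\big),\\
\Second\theta&=\First\X\,\First\theta, &
\Has&=\X\big((\neg\cell\wedge\neg\fin)\U(\itm\wedge\Match)\big),\\
\Succ\theta&=\X\go\cell\theta.
\end{align*}
At position $0$, the formulas $\First\theta$ and $\Second\theta$ say that the first, respectively second, marked cell exists and satisfies $\theta$. At a position $r\le e$, $\Match$ says that the value of $r$ is $c$. At cell $i$, $\Has$ says that $c\in N_i$, and $\Succ\theta$ says that cell $i+1$ exists and satisfies $\theta$. The formulas $\Match$ and $\Has$ have length $O(n)$ in the parallel encoding and $O(n^2)$ in the serial one. We never nest $\leftrightarrow$ more than twice, so expanding it changes lengths only by a constant factor.

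\subsection{Commitments and Challenges}

We allow the system's claim to include a further condition on the two cells, and we allow some histories to be exempt from the check.

A \emph{filter} is a formula $\gamma$ whose truth on traces with a critical prefix $w$ depends only on $w$. If it is true, $w$ \emph{passes} $\gamma$. A \emph{test} is a formula $\psi$ whose truth on traces with a critical prefix $w$ and at least two marked cells depends only on $w$, the first two marked cells $i<j$, and the challenge $c$. We write $\psi(w,i,j,c)$ for this truth value.

\begin{definition}[Certificate]
A \emph{$\psi$-certificate} for a critical history $w$ is a triple $(i,j,z)$ such that $i<j$ are cells with $N_i=N_j$, $z$ is the value of an item of $w$, and $\psi(w,i,j,z)$ holds.
\end{definition}

\begin{lemma}\label{lem:gadget}
For every filter $\gamma$ and test $\psi$ there is a tame formula $\Phi=\Phi(\gamma,\psi)$ with
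\[
\ex_\Phi(w)(p)=
\begin{cases}
\bot&\text{if $w$ is critical, passes $\gamma$, and has no $\psi$-certificate,}\\
?&\text{otherwise.}
\end{cases}
\]
Its length is $|\gamma|+|\psi|+O(n)$ in the parallel encoding and $|\gamma|+|\psi|+O(n^2)$ in the serial one.
\end{lemma}

\paragraph{Construction.}
Let $\Phi=(\gamma\wedge\mathit{Commit})\rightarrow(\mathit{Guess}\vee\mathit{Check})$, where
\begin{align*}
\mathit{Commit}={}&\go\fin\X^Dp,\\
\mathit{Guess}={}&\go\fin\X^{D+1}(p\leftrightarrow a),\\
\mathit{Check}={}&\Second\true\ \wedge\ \go{\itm\wedge p}\true\\
&\wedge\ (\First\Has\leftrightarrow\Second\Has)\ \wedge\ \big(\go{\itm\wedge p}\Match\rightarrow\psi\big).
\end{align*}
The system commits by setting $p$ at position $|w|$. The disjunct $\mathit{Guess}$ excuses it if it predicts the input $a$ at position $|w|+1$. This disjunct makes the trace skeleton trivial, but no implementation can rely on it.

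\begin{proof}
On a trace with critical prefix $w$ and challenge $c$, the formula $\mathit{Check}$ holds if and only if at least two cells and one item are marked and
\begin{equation}\label{eq:check}
(c\in N_i\Leftrightarrow c\in N_j)\quad\text{and}\quad\big(c=z\Rightarrow\psi(w,i,j,c)\big),
\end{equation}
where $i<j$ are the first two marked cells and $z$ is the value of the first marked item.

\smallskip\noindent\emph{The formula is tame.}
The system that never sets $p$ falsifies $\mathit{Commit}$, so it implements $\Phi$.

A trace that violates $\Phi$ satisfies $\mathit{Commit}$ and hence has a critical prefix $w$. Its first $|w|+D+2$ letters determine $w$, the marks, the challenge, and the truth of $\mathit{Commit}$ and $\mathit{Guess}$. They thus determine the truth of $\Phi$ and form a bad prefix.

For the trace skeleton, fix an input sequence, a position $r$, and a value for $p$ at $r$. We must complete the outputs so that $\Phi$ holds. If there is no critical prefix, any completion works. Otherwise let $w$ be the critical prefix. If $r\ne|w|$, make $p$ false at $|w|$, which falsifies $\mathit{Commit}$. If $r=|w|$, make $p$ equal to $a$ at $|w|+1$, which satisfies $\mathit{Guess}$. So $\mathcal S_?$ is a trace skeleton of $\Phi$.

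\smallskip\noindent\emph{The exact labels.}
Since one implementation never sets $p$, it remains to determine the histories $w$ after which some implementation sets $p$. For a finite set $H$ of histories, let $\mathcal T_H$ be a transition system that sets $p$ exactly after the histories in $H$. We distinguish three cases.
\begin{itemize}
\item \emph{The history $w$ is not critical, or it does not pass $\gamma$.} A trace of $\mathcal T_{\{w\}}$ satisfies $\mathit{Commit}$ only if its critical prefix is $w$. So no trace satisfies $\gamma\wedge\mathit{Commit}$, and $\mathcal T_{\{w\}}$ implements $\Phi$.

\item \emph{The history $w$ is critical and has a certificate $(i,j,z)$.} Take the positions of cell $i$, of cell $j$, and of one item with value $z$. Let $H$ consist of $w$ and the three prefixes of $w$ whose lengths are these positions. These prefixes are proper, so they are not critical. Hence a trace of $\mathcal T_H$ that satisfies $\mathit{Commit}$ has the critical prefix $w$ and exactly the three chosen marks. Condition~\eqref{eq:check} then holds for every $c$. So $\mathcal T_H$ implements $\Phi$.

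\item \emph{The history $w$ is critical, passes $\gamma$, and has no certificate.} Suppose that an implementation $\mathcal T$ sets $p$ after $w$. Take any letter $\iota$, and a letter $\iota'$ that contains $a$ if and only if $p\notin\mathcal T(w\iota)$. For each $c\in V$, consider the trace of $\mathcal T$ on
\[
w\;\iota\;\iota'\;\enc(\bullet,c)\;\emptyset^\omega .
\]
It has the challenge $c$, satisfies $\gamma\wedge\mathit{Commit}$, and violates $\mathit{Guess}$. Therefore it satisfies $\mathit{Check}$. All marks lie before position $|w|$, so $i$, $j$ and $z$ are the same on all these traces. As \eqref{eq:check} holds for every $c$, we get $N_i=N_j$. The choice $c=z$ gives $\psi(w,i,j,z)$. So $(i,j,z)$ is a certificate, a contradiction. \qed
\end{itemize}
\end{proof}

\subsection{Encoding Computations}

We now use names as tape addresses and let certificates point to errors in a computation. The output is then determined exactly after the error-free accepting computations. No arithmetic on addresses is needed, because it suffices that the names repeat periodically.

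Fix a deterministic Turing machine $M$ with states $Q$, initial state $q_{\mathrm{in}}$, tape alphabet $\Gamma$ and blank $\blank$. Its single tape is infinite to the right, and it never moves left from the first square. We let halting configurations repeat forever. Put $\Delta=\Gamma\cup(Q\times\Gamma)\cup\{\#\}$. A tag is \emph{accepting} if it contains an accepting state.

Let $f\colon\Delta^3\rightarrow\Delta$ be the usual local rule, which computes the next content of the middle one of three adjacent squares. It returns $\#$ if and only if the middle symbol is $\#$, and it treats a neighbor $\#$ as a square without the head. For an input $x=x_1\dots x_k$ with $k\ge1$ and a width $W\ge k+1$, define the sequence $s^W=s_0s_1\dots$ by
\begin{equation}\label{eq:run}
\begin{aligned}
s_0\dots s_W&=\#\,(q_{\mathrm{in}},x_1)\,x_2\dots x_k\,\blank^{W-1-k}\,\#,\\
s_{i+W+1}&=f(s_i,s_{i+1},s_{i+2})\qquad(i\ge0).
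\end{aligned}
\end{equation}
Then $s_i=\#$ if and only if $W$ divides $i$. The rows between the symbols $\#$ are the successive configurations of $M$ on $x$, as long as the head stays on the first $W-1$ squares. If it leaves them, all later rows contain no head. In particular, if $s_i$ is accepting, then $M$ accepts $x$ within $i$ steps.

\begin{lemma}\label{lem:tm}
Given a nonempty word $x$ and $n\ge1$, one can construct in time polynomial in $|x|+n$ a tame formula $\varphi_{x,n}$ with the following properties.
\begin{enumerate}
\item If $p$ is determined after a history $w$, then $M$ accepts $x$ within $|w|$ steps.
\item If $M$ accepts $x$, and both $x$ and the computation fit on $\exp_2(n)-1$ squares, then $p$ is determined after some history.
\end{enumerate}
Its length is $O(|x|+n)$ in the parallel encoding and $O(|x|+n^2)$ in the serial one.
\end{lemma}

\paragraph{Construction.}
We take $\varphi_{x,n}=\Phi(\gamma,\psi)$. The filter $\gamma$ is the conjunction of three conditions on the cells.
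\begin{description}
\item[(F1)] The sequence of cell tags begins with a word in $\#\,y_1\dots y_k\,\blank^*\,\#$, where $y_1=(q_{\mathrm{in}},x_1)$ and $y_l=x_l$ for $l>1$. This is expressed by $\go\cell([\#]\wedge\Succ\theta_1)$, where
\[
\theta_l=[y_l]\wedge\Succ\theta_{l+1}\quad(l<k),\qquad
\theta_k=[y_k]\wedge\X\go{\cell\wedge\neg[\blank]}[\#].
\]
\item[(F2)] Some cell has an accepting tag. This is the disjunction of the formulas $\go{[t]}\true$ over all accepting tags $t$.
\item[(F3)] A cell has the tag $\#$ if and only if its name is empty. This is expressed by
\[
\neg\big\langle\cell\wedge\big([\#]\leftrightarrow\X\go{\cell\vee\itm}\itm\big)\big\rangle\true ,
\]
since $\X\go{\cell\vee\itm}\itm$ holds at a cell exactly when its name is nonempty.
\end{description}
The test is $\psi=\Second\Succ\true\wedge\big(\mathit{Differ}\vee(\neg\mathit{Far}\wedge\mathit{Wrong})\big)$, where
\begin{align*}
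\mathit{Differ}&=\neg\big(\First\Succ\Has\leftrightarrow\Second\Succ\Has\big),\\
\mathit{Far}&=\First\X\go{\mk\vee[\#]}\big(\neg\mk\wedge\X\go{\mk\vee[\#]}[\#]\big),\\
\mathit{Wrong}&=\bigvee_{t,t',t''\in\Delta}\Big(\First\big([t]\wedge\Succ([t']\wedge\Succ[t''])\big)\\[-2ex]
&\hspace{9em}{}\wedge\Second\Succ\neg[f(t,t',t'')]\Big).
\end{align*}

\begin{proof}
Let $i<j$ be the first two marked cells. The first conjunct of $\psi$ says that $j<m$, which implies $i+2\le m$. Given this, $\mathit{Differ}$ says that the challenge lies in exactly one of $N_{i+1}$ and $N_{j+1}$, and $\mathit{Wrong}$ says that $t_{j+1}\ne f(t_i,t_{i+1},t_{i+2})$. No cell strictly between $i$ and $j$ is marked. So $\mathit{Far}$ says that there is a $\#$ strictly between them, followed by another $\#$ at cell $j$ or earlier. That is, at least two of $t_{i+1},\dots,t_j$ are $\#$. Hence $\psi$ is a test. Tameness and the length bounds follow from Lemma~\ref{lem:gadget}.

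A critical history that passes $\gamma$ has an item, because $N_1\ne\emptyset$ by (F1) and (F3). Also, every element of a name is the value of an item. Such a history therefore has no certificate if and only if all $i<j<m$ with $N_i=N_j$ satisfy:
\begin{description}
\item[(C1)] $N_{i+1}=N_{j+1}$;
\item[(C2)] if at most one of $t_{i+1},\dots,t_j$ is $\#$, then $t_{j+1}=f(t_i,t_{i+1},t_{i+2})$.
\end{description}
By Lemma~\ref{lem:gadget}, $p$ is determined after $w$ if and only if $w$ is critical and satisfies (F1)--(F3), (C1) and (C2).

For the first claim, let $w$ be such a history. Let $W$ be the index of the second cell with tag $\#$. By (F1), it exists and $W\ge k+1$. By (F3), $N_0=N_W=\emptyset$, while $N_1,\dots,N_{W-1}$ are nonempty. Induction with (C1) gives
\[
N_i=N_{i+W}\qquad\text{whenever } i+W\le m .
\]
Using (F3) again, $t_i=\#$ if and only if $W$ divides $i$. For $i+W<m$, exactly one of $t_{i+1},\dots,t_{i+W}$ is therefore $\#$, and (C2) yields $t_{i+W+1}=f(t_i,t_{i+1},t_{i+2})$. Together with (F1), this shows that $t_0\dots t_m$ is a prefix of $s^W$. By (F2), $M$ accepts $x$ within $m\le|w|$ steps.

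For the second claim, let $W=\exp_2(n)$, and enumerate the subsets of $V$ as $B_0,\dots,B_{W-1}$ with $B_0=\emptyset$. The sequence $s^W$ contains an accepting tag. Choose $m\ge W$ such that one occurs in $s_0\dots s_m$, and put
\[
w=\Big(\prod_{i=0}^m\blk(s_i,B_{i\bmod W})\Big)\,\enc(\$,0^n).
\]
By Lemma~\ref{lem:enc}, $w$ is critical, with $t_i=s_i$ and $N_i=B_{i\bmod W}$. Conditions (F1)--(F3) hold. If $i<j<m$ and $N_i=N_j$, then $j=i+hW$ for some $h\ge1$, which gives (C1). Exactly $h$ of the tags $t_{i+1},\dots,t_j$ are $\#$. So the premise of (C2) forces $j=i+W$, and its conclusion is the recurrence in~\eqref{eq:run}. \qed
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:tm} together settle the complexity of model checking.

\begin{theorem}\label{thm:mc}
Deciding whether a skeleton $\mathcal S$ is exact for a realizable LTL formula $\varphi$ is \twoexpspace-complete. It remains \twoexpspace-hard if there is one input and one output, $\varphi$ is tame, and $\mathcal S=\mathcal S_?$.
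\end{theorem}
\begin{proof}
To refute exactness, guess a history letter by letter, keep the current states of $\mathcal S$ and of the skeleton of Lemma~\ref{lem:upper}, and stop when their labels differ. This takes nondeterministic space $\exp_2(O(|\varphi|))+O(\log|\mathcal S|)$. Savitch's theorem gives the upper bound.

Let $K$ be a language in \twoexpspace, without loss of generality consisting of nonempty words. Choose a machine $M$ as above that decides $K$, and a polynomial $\pi$ such that every input $x$ and its computation fit on $\exp_2(\pi(|x|))-1$ squares. Use the serial encoding. By Lemma~\ref{lem:tm}, $\mathcal S_?$ is exact for $\varphi_{x,\pi(|x|)}$ if and only if $x\notin K$. Hardness follows, since \twoexpspace\ is closed under complement. \qed
\end{proof}

\begin{remark}
For comparison, the \expspace\ bound of~\cite{FT16} for trace skeletons is tight by a classical result. For a fresh output $q$, the skeleton $\mathcal S_?$ is a trace skeleton of $q\rightarrow\theta$ if and only if every input sequence can be completed to a member of $L(\theta)$. This is the truth problem for quantified LTL with one quantifier alternation, which is \expspace-complete~\cite{SVW87}. Exactness thus costs precisely one exponential in space.
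\end{remark}

\section{Synthesis of Exact Skeletons}

We first determine the size of exact skeletons. We then consider three ways in which one might hope to avoid the cost: approximating the skeleton, rewriting the formula, and learning. Finally, we return to the automata for the trace semantics.

\subsection{The Size of Exact and Sound Skeletons}

With a trivial filter and test, the exact skeleton has to detect repeated names. To do so, it must remember the set of all names seen so far.

\begin{theorem}\label{thm:size}
For every $n\ge1$ there is a tame formula $\varphi_n$ all of whose exact skeletons have at least $\exp_3(n)$ states. It can be chosen of length $O(n)$ with $n+O(1)$ inputs, or of length $O(n^2)$ with one input. Hence, over realizable formulas of length at most $n$, the largest size of a minimal exact skeleton is $\exp_3(\Theta(n))$.
\end{theorem}
\begin{proof}
Let $\Delta=\{t\}$ and $\varphi_n=\Phi(\true,\true)$. For a family $F\subseteq2^V$ and a set $B\subseteq V$, put
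\[
u_F=\enc(\bullet,0^n)\prod_{A\in F}\blk(t,A),\qquad v_B=\blk(t,B)\,\enc(\$,0^n).
\]
The history $u_Fv_B$ is critical. Its first item belongs to no name and only ensures that an item exists. So it has a certificate if and only if two of its cells have the same name, that is, if and only if $B\in F$. By Lemma~\ref{lem:gadget}, $p$ is open after $u_Fv_B$ if and only if $B\in F$.

If $F\ne F'$, then some $B$ lies in exactly one of the two families. Hence $u_F$ and $u_{F'}$ lead to different states of any exact skeleton. There are $\exp_3(n)$ families. The matching upper bound is Lemma~\ref{lem:upper}. \qed
\end{proof}

A designer might be content with a sound skeleton that reveals only some of the determined outputs. In the worst case, revealing any of them requires the same order of growth.

\begin{theorem}\label{thm:late}
For all sufficiently large $n$ there is a tame formula of length $O(n)$ with $n+O(1)$ inputs, and one of length $O(n^2)$ with one input, such that:
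\begin{enumerate}
\item $p$ is determined after some history, but after no history shorter than $\exp_3(n)$;
\item every sound skeleton with at most $\exp_3(n)$ states leaves $p$ open in all its reachable states.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ be a machine that, on input $1^n$, marks off $\exp_2(n)$ squares, runs a binary counter on them through all its values, and then accepts. It takes at least $\exp_3(n)$ steps. It uses $O(\exp_2(n))$ squares, which is less than $\exp_2(n+1)=\exp_2(n)^2$ for large $n$. By Lemma~\ref{lem:tm}, the formula $\varphi_{1^n,n+1}$ satisfies the first claim.

In a skeleton with at most $\exp_3(n)$ states, every reachable state is reached by a history shorter than $\exp_3(n)$. If the skeleton is sound, it must leave $p$ open in that state. \qed
\end{proof}

The first claim is optimal up to the constant in $O(n)$. By Lemma~\ref{lem:upper}, a realizable formula $\varphi$ that determines an output at all does so after a history of length $\exp_3(O(|\varphi|))$.

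\subsection{Rewriting and Learning}

In the arbiter example, adding the conjunct $\Box\neg g_2$ preserves the implementations and makes the trace skeleton exact. If such a rewriting were always possible with polynomial growth, the algorithms of~\cite{FT16} could be applied to its result. This is not the case, even if auxiliary outputs are allowed.

\begin{corollary}
Let $\varphi_n$ be either formula of Theorem~\ref{thm:size}. Let $\varphi'$ be a realizable formula with the same inputs, whose outputs include $p$. If $\varphi'$ has a trace skeleton whose restriction to $p$ is exact for $\varphi_n$, then $|\varphi'|=\Omega(2^n)$.
\end{corollary}
\begin{proof}
All trace skeletons of $\varphi'$ assign the same label to each history. Lemma~\ref{lem:trace} and Theorem~\ref{thm:size} therefore give $\exp_2(O(|\varphi'|))\ge\exp_3(n)=\exp_2(2^n)$. \qed
\end{proof}

The appeal of learning is that it is fast when the result is small, and a lower bound on size does not exclude this. Theorem~\ref{thm:mc} does, because its hard instances ask about a skeleton with one state.

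\begin{corollary}
Consider an algorithm that computes a minimal exact skeleton $\mathcal S$ for every tame formula $\varphi$ with one input. Let $g$ be any function.
\begin{enumerate}
\item The algorithm does not run in space $g(|\mathcal S|)\cdot\exp_1(|\varphi|^{O(1)})$. In particular, it does not run in time polynomial in $|\mathcal S|+|\varphi|$ with an \expspace\ oracle.
\item If it runs in time $g(|\mathcal S|)\cdot\exp_2(|\varphi|^{O(1)})$, then $\twoexptime=\twoexpspace$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that one of the bounds holds. Run the algorithm, and abort it if it exceeds the bound for $|\mathcal S|=1$, in which $g(1)$ is a constant. The run ends with the result $\mathcal S_?$ if and only if $\mathcal S_?$ is exact. This decides the hard instances of Theorem~\ref{thm:mc} in \expspace\ or in \twoexptime, respectively. The former contradicts the space hierarchy theorem. An algorithm with an oracle as in the first claim asks only queries of length polynomial in $|\mathcal S|+|\varphi|$, so it can be simulated within the excluded space bound. \qed
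\end{proof}

\subsection{Deterministic Automata for the Trace Semantics}

Two deterministic automata appear in~\cite[Section~5]{FT16}. One recognizes $\min(\varphi)$ and is obtained there with triply exponentially many states. The other recognizes the bad prefixes of $\min(\varphi)$ and is the target of the learner. We show that both can require triply exponential size. No challenge is needed here. Each annotation $?$ makes a claim about the future inputs, and the automaton must remember all of these claims.

\begin{theorem}\label{thm:min}
For every $n\ge1$ there is a realizable formula $\lambda_n$ of length $O(n)$, with $n+O(1)$ inputs and one output, such that every deterministic parity automaton for $\min(\lambda_n)$, and every deterministic finite automaton for its set of bad prefixes, has at least $\exp_3(n-1)$ states.
\end{theorem}

\paragraph{Construction.}
Use the parallel encoding with $\Delta=\{t\}$. Let $\Pick\theta=\go\fin\X\go{\itm\wedge p}\theta$. Before the first $\$$, this formula evaluates $\theta$ at the first position between the first and the second $\$$ that satisfies $\itm\wedge p$. Define
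\begin{align*}
\mathit{Hit}&=\X\Big((\neg\cell\wedge\neg\fin)\U\big(\itm\wedge\textstyle\bigwedge_{k=1}^n(b_k\leftrightarrow\Pick b_k)\big)\Big),\\
\lambda_n&=\Box\big(\mk\rightarrow(\Pick\true\wedge\mathit{Hit})\big).
\end{align*}
If a cell before the first $\$$ is marked, then the picked position must exist and its value must belong to the name of that cell.

\begin{proof}
The system that never sets $p$ implements $\lambda_n$. Let $\mathcal H$ be the set of subsets of $V$ with exactly $2^{n-1}$ elements. Since $\binom{2h}{h}\ge2^h$, we have $|\mathcal H|\ge\exp_2(n-1)$. Write $d=\enc(\$,0^n)$. For $F\subseteq\mathcal H$ and $B\in\mathcal H$, put
\[
u_F=\prod_{A\in F}\blk(t,A),\qquad v_B=d\,\Big(\prod_{v\in V\setminus B}\enc(\bullet,v)\Big)\,d .
\]
For an input word $u$, let $u^?$ be $u$ with $p$ annotated by $?$ at every position.

Suppose that $B\in F$. On an input sequence that extends $u_Fv_B$, no value in $B$ can be picked. So no satisfying trace marks the cell named $B$, and the correct annotation at this cell is $\bot$. Hence $(u_Fv_B)^?$ is a bad prefix for $\min(\lambda_n)$.

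Suppose that $B\notin F$, and consider the input sequence $u_Fv_Bd^\omega$. The formula holds if $p$ is never set. It also holds if $p$ is set at a single position that is not a cell. For a cell named $A\in F$, there is a value $v\in A\setminus B$, because $A$ and $B$ are distinct and equally large. The formula holds if $p$ is set exactly at this cell and at the letter $\enc(\bullet,v)$ of $v_B$. So every position is open. Hence $(u_Fv_Bd^\omega)^?\in\min(\lambda_n)$, and $(u_Fv_B)^?$ is not a bad prefix.

Now let $F\ne F'$, and let $B$ lie in exactly one of them. The suffix $(v_Bd^\omega)^?$ distinguishes $u_F^?$ from $u_{F'}^?$ with respect to $\min(\lambda_n)$, and the suffix $v_B^?$ distinguishes them with respect to the bad prefixes. Both automata therefore have at least $2^{|\mathcal H|}\ge\exp_3(n-1)$ states. \qed
\end{proof}

The formulas $\lambda_n$ have no trace skeleton, because the annotation of a cell depends on later inputs. This restriction cannot be avoided: when a trace skeleton exists, Lemma~\ref{lem:trace} yields both automata with doubly exponentially many states.

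\section{Conclusion}

A trace skeleton is right about the outputs that it reports as determined, but it can overstate the freedom of an implementation. We have shown that closing this gap costs one exponential. The worst-case size becomes triply exponential, and model checking becomes \twoexpspace-complete. Both lower bounds hold for specifications whose smallest implementation and trace skeleton have one state each, and the size bound persists for sound skeletons that reveal anything at all.

The blow-up arises because a skeleton summarizes all the earlier outputs that an implementation might have produced. A monitor that also reads those outputs needs only doubly exponentially many states~\cite{EF11b}. A natural next step is to identify classes of specifications on which trace skeletons are already exact, so that the algorithms of Finkbeiner and Torfah report the choices that implementations really have.

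\end{document}
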